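# The Stopping Time of AdaRank: How Long Can a Ranking Model Keep Improving?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how many rounds AdaRank can run when, as its authors prescribe, it stops as soon as the training performance fails to improve. The answer depends on the arithmetic of the performance measure. Suppose there are $k$ features, $m$ queries, and $n=m^{o(1)}$ documents per query. We prove that the worst-case number of rounds is $\min\{m^{k-1},me^{2n}\}^{1+o(1)}$ for MAP and $\min\{m^{k-1},me^{n}\}^{1+o(1)}$ for MRR. For any measure on lists of fixed length, the number is $m^{r+o(1)}$ as $k$ grows, where $r$ is the dimension over the rationals of the changes that the measure can undergo. Thus $r=1$ for precision, while $5\le r\le14$ for NDCG@5 with binary labels. All the lower bounds come from one construction, which works for every measure that depends on document order. We also prove that a little noise in the features removes the effect: for fixed $k$, the number of rounds becomes nearly linear in $m$.

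**Categories and Subject Descriptors:** H.3.3 [Information Search and Retrieval]: Retrieval models

**General Terms:** Algorithms, Theory

**Keywords:** Learning to rank, Boosting, Stopping time, Smoothed analysis

## 1. INTRODUCTION

AdaRank, introduced by Xu and Li [15], trains a linear ranking model using a retrieval measure such as MAP (Mean Average Precision), MRR (Mean Reciprocal Rank), or NDCG (Normalized Discounted Cumulative Gain). One of its attractions is its training cost, given as $O((k+T)\,mn\log n)$ for $T$ rounds. In the experiments of [15], however, $T$ is not an input. Training continues for as long as the measure increases, so the cost depends on a quantity that the algorithm itself determines.

How large can that quantity be? For classification the question would be empty, because the number of errors on $m$ examples can fall at most $m$ times in a row. In ranking, a gain on one query can almost cancel a loss on another. How nearly they can cancel depends on the numbers that the measure assigns to positions.

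Two upper bounds are easy. An improving run cannot repeat a value of the measure, and it cannot repeat a ranking of the training data. Both look very loose. AdaRank does not search for an improving step and never decreases a coefficient, and a single unsuccessful round ends the run.

We show that the bounds are nevertheless essentially attained. For MAP and MRR, this determines the logarithm of the worst-case stopping time, including its leading constant. In particular, a training set of size polynomial in $n$ can keep MAP increasing for $e^{(2-o(1))n}$ rounds. Cutting such a run short can be costly, since it can end with a gain of $1/6$ in MAP. For NDCG, a similar effect appears on lists of constant length, because $\log_2 3$ is transcendental. On the positive side, we give a smoothed bound that holds for every measure.

Section 2 reviews earlier work. Section 3 gives the general bounds and the construction. Section 4 treats individual measures and noisy features, and Section 5 lists open problems. The proofs are in the appendix.

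## 2. RELATED WORK

### 2.1 Information Retrieval

Xu and Li [15] prove a lower bound on the training performance after $T$ rounds. It improves with $T$ provided that a factor depending on the run is smaller than one. Xu et al. [16] place AdaRank in a general framework of upper bounds on ranking losses. Valizadegan et al. [12] point out that its convergence is only conditional. We know of no earlier analysis of the number of rounds that the stopping rule permits.

### 2.2 Machine Learning and Local Search

Three lines of work are relevant: the dynamics of boosting, long improving sequences, and smoothed analysis.

The convergence rate of AdaBoost's loss is analyzed in [8]. The dynamics of its weights are studied in [9], and Wang [14] shows that they need not approach a cycle. These works concern a smooth convex loss, whereas the performance of AdaRank is piecewise constant.

Exponentially long improving sequences are known for the simplex method [6], local Max-Cut [10], and $k$-means [13]. The use of a counter comes from this literature. Closest in technique is Michel and Scott [7], who drive a binary counter by tiny gains obtained through cancellation of edge weights. In our setting the available gains are fixed by the measure, and the choice of each step must be produced by query re-weighting. Counting linear orderings by hyperplanes goes back to Cover [4]. Distinct sums of unit fractions were counted by Bleicher and Erdős [3].

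Smoothed analysis is due to Spielman and Teng [11]. For local search, the usual argument shows that noise makes small improvements unlikely, as in [1]. Noise in the features leaves the possible values of a ranking measure unchanged, so we use a different argument.

## 3. OUR ANALYSIS: THE STOPPING TIME

### 3.1 General Framework

A query is a list of documents, each with a feature vector in $\mathbb R^k$ and a label from a fixed finite set. A model $w\in\mathbb R^k_{\ge0}\setminus\{0\}$ sorts the documents by decreasing score $\langle w,x\rangle$, with ties broken by list order. The unit vector $e_j$ is the model consisting of feature $j$ alone.

A measure $E$ assigns a value in $[0,1]$ to each sequence of labels. We write $E_i(w)$ for its value on query $i$ under $w$, and $\bar E(w)$ for the mean over the queries.

An *increment* is a difference $E(y')-E(y)$, where $y'$ is obtained from $y$ by swapping two adjacent labels. We assume only that some increment is nonzero. Fix one swap, on a list of length $n_0$, that changes the value from $E^-$ to $E^+>E^-$, and put $\Delta=E^+-E^-$. For MAP and MRR we take $n_0=2$ and $\Delta=1/2$.

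Given $m$ labeled lists of length at most $n$, consider all the totals $\sum_iE(y_i)$ that can be obtained by reordering them. Let $V(m,n)$ be the largest possible number of distinct totals.

### 3.2 Algorithm

Figure 1 states AdaRank with the weak rankers and the stopping rule of [15, Sections 3.6 and 4.1].

> Set $w^0=0$ and $P_1(i)=1/m$.
>
> **For** $t=1,2,\dots$
>
> - Choose a feature $j$ maximizing $\sum_iP_t(i)E_i(e_j)$. Call the maximum $\varphi_t$.
> - Set $\alpha_t=\frac12\ln\frac{1+\varphi_t}{1-\varphi_t}$ and $w^t=w^{t-1}+\alpha_te_j$.
> - Set $P_{t+1}(i)\propto\exp\{-E_i(w^t)\}$.
>
> The stopping time $T$ is the first $t\ge1$ with $\bar E(w^{t+1})\le\bar E(w^t)$.

**Figure 1: AdaRank and its stopping time.**

If $\varphi_1\in\{0,1\}$ we set $T=1$. Otherwise every $\alpha_t$ is positive and finite. Let $T^*(k,m,n)$ be the largest stopping time over training sets with at most $k$ features, $m$ queries, and $n$ documents per query.

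### 3.3 Theoretical Analysis

Counting values and counting rankings give the following upper bounds.

**THEOREM 1.** *For every measure, $T^*(k,m,n)\le\min\{V(m,n),\,(mn^2)^{k-1}\}$.*

The main construction provides a converse: a measure with many totals has long runs.

**THEOREM 2.** *For every measure there is a constant $C$ with the following property. Let $k\ge2$, $n\ge n_0$, $m_0\ge1$, and $M\ge N\ge1$ be integers with*
$$(20N)^{k-2}<V(m_0,n).$$
*Then there is a training set with $k$ features, at most $Ck^3n^2m_0M$ queries, and at most $n$ documents per query, on which*
$$\bar E(w^1)<\bar E(w^2)<\dots<\bar E(w^\tau)\qquad\text{for some }\tau\ge MN^{k-2}/3.$$
*Moreover, the last of these improvements is at least $\Delta/3$.*

### 3.4 Differences from AdaBoost

If AdaBoost is stopped when its training error fails to decrease, its stopping time is at most $m+1$. If a pairwise method is stopped according to its number of misordered pairs, the bound is $mn^2$. Both criteria are integer counts. The long runs below are possible because AdaRank monitors the retrieval measure itself.

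### 3.5 Construction of Training Data

Every query in the construction has the same simple form. Let $y'$ be obtained from $y$ by swapping positions $b$ and $b+1$. Let $a\in\mathbb R^k$ and choose $B>\|a\|_\infty$. List the documents in the order $y$. Give document $l$ the vector $-lB\mathbf 1$, except that document $b+1$ receives $-bB\mathbf 1+a$.

Since $|\langle a,w\rangle|<B\|w\|_1$, only documents $b$ and $b+1$ can change places. The ranking is $y'$ if $\langle a,w\rangle>0$, and $y$ otherwise. We call this query a *gate* with *test* $\langle a,w\rangle$, and say that $w$ *passes* the test if it is positive.

A *standard gate* has value $E^+$ when its test is passed and $E^-$ otherwise. A *voting pair* consists of a standard gate and a gate with the same test and the two values exchanged. Its total value is $E^++E^-$ under every model.

After the first round, AdaRank at $w$ chooses the feature $j$ with the largest
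$$s_j(w)=\sum_ie^{-E_i(w)}E_i(e_j).$$
A voting pair contributes $E^+e^{-E^+}+E^-e^{-E^-}$ to $s_j(w)$ if $e_j$ and $w$ agree on its test. If they disagree, its contribution is larger by
$$\kappa=\Delta\,(e^{-E^-}-e^{-E^+})>0.\tag{1}$$
In the latter case we say that the pair votes for $j$.

Voting pairs steer AdaRank while contributing a constant to its performance. We use them to make it operate a counter with $k-1$ digits. Further gates reward each digit, at scales chosen so that every carry is a net gain.

## 4. RESULTS FOR RETRIEVAL MEASURES

### 4.1 MAP and MRR

**THEOREM 3.** *Let $\lambda=2$ for MAP and $\lambda=1$ for MRR.*

*(a) Let $m\to\infty$, where $k\ge2$ and $n\ge2$ may depend on $m$, and $n=m^{o(1)}$. Then*
$$\ln T^*(k,m,n)=(1+o(1))\min\{(k-1)\ln m,\ \ln m+\lambda n\}.$$

*(b) As $n\to\infty$, $T^*(n,n^{10},n)=e^{(\lambda+o(1))n}$.*

For MAP, each additional feature therefore multiplies the worst-case stopping time by about $m$, as long as $n$ exceeds about $\frac{k-2}{2}\ln m$. Part (b) shows that AdaRank with its stopping rule is not a polynomial-time algorithm, even if arithmetic has unit cost.

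### 4.2 NDCG and Lists of Fixed Length

Fix $n\ge n_0$. Let $r$ be the dimension of the vector space over $\mathbb Q$ spanned by the increments on lists of length at most $n$.

**THEOREM 4.** *For every measure, and for fixed $n\ge n_0$ and $k\ge2$,*
$$\Omega\big(m^{r(k-1)/(r+k-2)}\big)\le T^*(k,m,n)\le O\big(m^{\min\{r,k-1\}}\big).$$
*If $k\to\infty$ with $m$, however slowly, then $T^*(k,m,n)=m^{r+o(1)}$.*

A measure with rational values, such as precision at a cutoff, has $r=1$ and $T^*=\Theta(m)$ for fixed $n$. NDCG behaves differently.

**COROLLARY 5.** *Use binary labels and the discount $1/\log_2(1+\text{position})$.*

*(a) For NDCG without a cutoff, fix $k\ge2$ and let $m,n\to\infty$ with $n=m^{o(1)}$. Then $T^*(k,m,n)=m^{k-1+o(1)}$, however slowly $n$ grows.*

*(b) For NDCG@5 and $n\ge10$, we have $5\le r\le14$. If $\log_23$ and $\log_25$ are algebraically independent, then $r=14$.*

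The independence in (b) would follow from Schanuel's conjecture. No other statement in this paper is conditional.

### 4.3 Noisy Features

**THEOREM 6.** *Take any measure and any training set with feature values in $[0,1]$. Add independent Gaussian noise of standard deviation $\sigma\in(0,1]$ to every feature value. For each $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,*
$$T\le\frac{mn^2}{\sigma}\Big(C'k\ln\frac{4kmn}{\sigma\varepsilon}\Big)^{2k},$$
*where $C'$ is an absolute constant.*

For fixed $k$ and $n=m^{o(1)}$, noise of size $m^{-o(1)}$ thus gives $T\le m^{1+o(1)}$, compared with a worst case as large as $m^{k-1+o(1)}$.

### 4.4 Discussions

First, one can force termination within about $1/\eta$ rounds by requiring an improvement of at least $\eta$. Theorem 2 shows what this can cost. In the MAP examples of Theorem 3(b), some round before round $\tau$ gains only $e^{-(2-o(1))n}$. Any larger tolerance stops the run by that round and forfeits at least $1/6$ in training MAP.

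Second, the lower bounds do not rely on ties. The chosen feature is always the unique maximizer, and only finitely many models are evaluated up to round $\tau$. Subtracting a sufficiently small positive multiple of $\mathbf 1$ from each test vector preserves all outcomes and removes all document ties. The same run then occurs on an open set of feature values.

## 5. CONCLUSION AND FUTURE WORK

The worst-case stopping time of AdaRank is governed by the number of rankings its models can produce and the number of totals its measure can take. We have determined its leading exponent for MAP and MRR with $n=m^{o(1)}$, and for every measure on lists of fixed length with a growing number of features.

Two questions remain. Theorem 4 leaves a gap in the exponent, of less than a factor of two, when both $k\ge3$ and $r\ge2$ are fixed. We also do not know whether the smoothed stopping time is polynomial in $k$.

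## APPENDIX

### A. Two Lemmas and the Proof of Theorem 1

**LEMMA 7.** *If $0<\varphi_1<1$, then $1/e\le\alpha_t/\alpha_1\le e$ for all $t$.*

PROOF. The unnormalized query weights $u_i$ lie in $[1/e,1]$. Hence
$$o_t=\frac{\varphi_t}{1-\varphi_t}=\max_j\frac{\sum_iu_iE_i(e_j)}{\sum_iu_i(1-E_i(e_j))}$$
lies in $[o_1/e,\,eo_1]$. The claim follows because $\alpha_t=\frac12\ln(1+2o_t)$ is an increasing concave function of $o_t$ that vanishes at zero. □

**LEMMA 8.** *Any $H$ affine functions on $\mathbb R^d$ have at most $(2H+1)^d$ sign patterns in $\{-,0,+\}^H$.*

PROOF. Let $F(H,d)$ be the maximum number of patterns. It equals $1$ if $H=0$ or $d=0$. The points with a given pattern form a convex set. A new nonconstant function splits such a set into at most three parts, and only if its zero hyperplane meets the set. Thus $F(H,d)\le F(H-1,d)+2F(H-1,d-1)$, and the bound follows by induction. □

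PROOF OF THEOREM 1. The models $w^1,\dots,w^T$ have distinct totals, so $T\le V(m,n)$. They also have distinct sign patterns on the at most $m\binom n2$ score differences within queries. These patterns depend only on $w/\|w\|_1$, which lies in an affine space of dimension $k-1$. Lemma 8 gives the second bound. □

### B. Proof of Theorem 2

Put $d=k-1$ and number the features $0,\dots,d$.

*Step 1: gains.* Take $m_0$ lists with $V(m_0,n)$ distinct totals, and sort these totals. For $1\le j\le d$, let $A_j$ consist of every $(20N)^{j-1}$-th total, starting with the smallest. By hypothesis, $A_j$ has at least two elements. Let $\delta_j$ be its smallest gap. Each gap of $A_{j+1}$ is a sum of $20N$ gaps of $A_j$, so $\delta_{j+1}\ge20N\delta_j$. Summing the resulting inequalities $\delta_{l+1}-\delta_l\ge19N\delta_l$ gives
$$\delta_j-19N\sum_{l<j}\delta_l\ge\delta_1>0.\tag{2}$$
Any two orders of a list are connected by at most $n^2$ adjacent swaps. Hence each $\delta_j$ is a sum of at most $n^2m_0$ increments.

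*Step 2: training data.* Define the *digits*
$$z_j(w)=w_j-N\sum_{l>j}w_l\qquad(1\le j\le d).$$
Put $N_j=N$ for $j<d$ and $N_d=M$. Digit $j$ is *full* if $z_j>N_jw_0$. Let $\Theta_j$ be the set of multiples of $1/3$ in $[-2N,N_j+3]$. Then $|\Theta_j|\le9N_j+10\le19N_j$.

The training set has four groups.

1. For each $j$ and $\theta\in\Theta_j$, take at most $n^2m_0$ gates with test $z_j-\theta w_0$ whose increments sum to $\delta_j$. This group has $m_1\le19dMn^2m_0$ queries.
2. Take $m_2=\lfloor m_1/\Delta\rfloor+1$ standard gates with test $w_0$.
3. Put $L=\lfloor(m_1+m_2)/\kappa\rfloor+1$. For each $1\le j\le d$, take $kL$ voting pairs with test $z_j-N_jw_0$, and $L$ voting pairs with test $w_0+\sum_{l>j}w_l$.
4. Let $m'$ be the number of queries so far. Take $m'$ standard gates with test $w_0$, and $m'$ standard gates with the *final test* $w_1+\dots+w_d-MN^{d-1}w_0$.

There are $3m'=O(k^2m_1)$ queries, where the constant depends only on the measure. This gives the claimed size. The voting pairs ensure that $0<\varphi_1<1$.

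*Step 3: the first round.* Under uniform weights, groups 3 and 4 contribute equally to all features. Group 2 gives feature $0$ a lead of $\Delta m_2>m_1$, which group 1 cannot overcome. So feature $0$ is chosen.

Divide all models by $\alpha_1$, which changes no ranking. Then $w^1=e_0$, and by Lemma 7 every later step has length in $[1/3,3]$.

*Step 4: later choices.* Suppose that $w_0=1$ and that $w$ fails the final test. We claim that AdaRank chooses the least $j$ whose digit is not full. Such a digit exists. Otherwise $w_d>M$ and $w_j>Nw_{j+1}$ for $1\le j<d$, so $w_1>MN^{d-1}$ and the final test would be passed.

Among the unit vectors, only $e_j$ passes the test $z_j-N_jw_0$. The corresponding pairs vote for $j$ alone if digit $j$ is not full, and for all features except $j$ if it is full.

The test $w_0+\sum_{l>j}w_l$ is passed by $w$. The unit vectors that fail it are $e_1,\dots,e_j$, so the corresponding pairs vote for features $1,\dots,j$.

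By (1), up to a term common to all features, group 3 therefore contributes $L\kappa v_j$ to $s_j(w)$, where
$$v_0=0,\qquad v_j=\begin{cases}2k-j&\text{if digit $j$ is not full,}\\-j&\text{if digit $j$ is full.}\end{cases}$$
The least non-full digit leads every other feature by at least $L\kappa>m_1+m_2$. Groups 1 and 2 contribute between $0$ and $m_1+m_2$ to each feature. Group 4 contributes equally to features $1,\dots,d$, and $m'\kappa$ less to feature $0$. This proves the claim.

*Step 5: every round improves.* Until the final test is passed, $w_0$ remains $1$. A step of length $s$ on feature $j$ raises $z_j$ by $s$, lowers each $z_l$ with $l<j$ by $Ns$, and leaves the higher digits unchanged. The digits start at zero, are raised only when not full, and are lowered only when full. Hence $-2N<z_j\le N_j+3$ throughout.

Since $s\ge1/3$, the interval $[z_j,z_j+s)$ contains a member of $\Theta_j$. So the gates of group 1 belonging to digit $j$ gain at least $\delta_j$. Those belonging to a digit $l<j$ lose at most $19N\delta_l$. By (2), the total of group 1 strictly increases. Groups 2 and 3 have constant totals, as does group 4 until the final test is passed.

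The sum $w_1+\dots+w_d$ grows by between $1/3$ and $3$ per round. The final test is therefore first passed at some finite round $\tau\ge MN^{d-1}/3$. In that round group 4 gains $m'\Delta$, so the mean increases by at least $\Delta/3$. □

### C. Proof of Theorem 3

*Counting totals.* Let $\Lambda=\operatorname{lcm}(1,\dots,n)$. By the prime number theorem [5], both $\Lambda$ and the product of the primes below $n$ are $e^{(1+o(1))n}$.

A reciprocal rank is a multiple of $1/\Lambda$. An average precision is a sum of such multiples divided by the number of relevant documents, so it is a multiple of $1/\Lambda^2$. Hence
$$V(m,n)\le m\Lambda^\lambda+1.\tag{3}$$
Together with Theorem 1, this proves the upper bounds in (a) and (b).

For each odd prime $p<n$, we now choose a list and two orders whose values differ by a number $D_p$.

- For MRR, move a single relevant document from position $1$ to position $p$. Then $D_p=1-1/p$.
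- For MAP, take $p$ relevant documents and one irrelevant document, and move the latter from position $p+1$ to position $p-1$. Then
$$D_p=\frac1p\Big(\frac1p+\frac1{p+1}\Big)=\frac{2p+1}{p^2(p+1)}.$$

In both cases, the reduced denominator of $D_p$ contains $p$ to the power exactly $\lambda$, and contains no larger prime. It follows that the sums $\sum_pc_pD_p$ with integers $0\le c_p<p^\lambda$ are distinct. Indeed, if $p$ is the largest prime at which two coefficient vectors differ, then $p$ divides the reduced denominator of the difference of their sums.

Taking $p^\lambda-1$ copies of each list uses at most $n^3$ lists. With (3), we obtain
$$V_0:=V(n^3,n)=e^{(\lambda+o(1))n}\qquad(n\to\infty).$$
Also, $V_0\ge2$ for all $n\ge2$. Below we apply Theorem 2 with $m_0=n^3$.

*Lower bound in (a).* We may assume $k\le n+2$, since for large $m$ reducing a larger $k$ to $n+2$ does not change the minimum in the statement. Put
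$$M=\lfloor m/(Ck^3n^5)\rfloor=m^{1-o(1)}.$$
Whether or not $n$ is bounded, $\ln(MV_0)=(1+o(1))(\ln m+\lambda n)$. There are three cases.

If $(20M)^{k-2}<V_0$, take $N=M$. This gives $T^*\ge M^{k-1}/3$.

If $V_0\le20$, use two features and $N=1$. This gives $T^*\ge M/3\ge MV_0/60$.

Otherwise, let $j\le k-2$ be the least positive integer with $(20M)^j\ge V_0$, and let $N$ be the largest nonnegative integer with $(20N)^j<V_0$. Then $N<M$. Also $N\ge1$ for large $m$: this is immediate if $j=1$, and follows from $V_0^{1/j}>(20M)^{1/2}$ if $j\ge2$. By maximality, $(40N)^j\ge V_0$. Theorem 2 with $j+2$ features gives
$$T^*\ge\frac{MV_0}{3\cdot40^j}=(MV_0)^{1-o(1)},$$
because $j\le1+\ln V_0/\ln(20M)$. Each case gives the required bound.

*Lower bound in (b).* Take $N=M=n$, and let $j$ be the largest integer with $(20n)^j<V_0$. Then $j=O(n/\ln n)$. For large $n$, Theorem 2 uses $j+2\le n$ features and at most $Cn^9\le n^{10}$ queries. It gives
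$$T^*\ge\frac{n^{j+1}}3\ge\frac{V_0}{3\cdot20^{j+1}}=e^{(\lambda-o(1))n}.\qquad\square$$

### D. Proofs of Theorem 4 and Corollary 5

PROOF OF THEOREM 4. The finitely many increments generate an additive group isomorphic to $\mathbb Z^r$. Reordering $m$ lists changes their total by an element whose coordinates are $O(m)$. So $V(m,n)=O(m^r)$, and Theorem 1 gives the upper bound.

For the lower bound, choose $r$ increments that are independent over $\mathbb Q$. Taking $b$ lists for each shows that $V(rb,n)\ge(b+1)^r$. Apply Theorem 2 with $M=N$ and $m_0=r\lceil(20N)^{(k-2)/r}\rceil$. It gives at least $N^{k-1}/3$ rounds with $O(N^{1+(k-2)/r})$ queries, which is the stated bound.

The last assertion follows because $T^*$ is nondecreasing in $k$, the lower exponent tends to $r$, and the bound $O(m^r)$ does not depend on $k$. □

PROOF OF COROLLARY 5. The number $\xi=\log_23$ is transcendental by the Gelfond–Schneider theorem [2]. Rational functions over $\mathbb Q$ that are linearly independent therefore remain independent over $\mathbb Q$ when evaluated at $\xi$.

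(a) Moving a single relevant document from position $3\cdot2^b-1$ to position $1$ raises NDCG by $1-1/(b+\xi)$. These numbers are independent over $\mathbb Q$ for $b=0,1,\dots$, so $r\to\infty$ with $n$. The lower exponent in Theorem 4 then tends to $k-1$. Monotonicity in $n$ and Theorem 1 finish the proof.

(b) Put $\zeta=1/\log_25$. The five discounts are $1,\,1/\xi,\,1/2,\,\zeta,\,1/(1+\xi)$. Let $I_b$ be the sum of the first $b$ of them, and put
$$W_0=\operatorname{span}_{\mathbb Q}\{1,\,1/\xi,\,1/(1+\xi)\},\qquad W=W_0+\mathbb Q\zeta.$$
Every increment lies in $\sum_{b=1}^5W/I_b$. Conversely, place $b$ relevant documents after five irrelevant ones, and exchange one of them with a document in the top five. This changes the value by any chosen discount divided by $I_b$. Hence $r=\dim\sum_{b=1}^5W/I_b$.

We have $1/I_1=1$, $1/I_2=\xi/(1+\xi)$, and $1/I_3=2\xi/(2+3\xi)$. By partial fractions, $U=\sum_{b\le3}W_0/I_b$ has the basis
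$$1,\quad\frac1\xi,\quad\frac1{1+\xi},\quad\frac1{(1+\xi)^2},\quad\frac1{2+3\xi}.$$
For $b=4,5$ we have $W=W_0+\mathbb QI_b$. So the whole space is
$$U+\zeta\operatorname{span}_{\mathbb Q}\{1/I_1,1/I_2,1/I_3\}+W_0/I_4+W_0/I_5.$$
The summands have dimensions $5,3,3,3$, which gives $5\le r\le14$. If $\zeta$ is transcendental over $\mathbb Q(\xi)$, then $1,\zeta,1/I_4,1/I_5$ are linearly independent over that field. The sum is then direct, and $r=14$. □

### E. Proof of Theorem 6

We show that every small ball of normalized models contains few rankings, and that AdaRank eventually spends more rounds than that in one ball. Put
$$\ell=\ln\frac{4kmn}{\sigma\varepsilon},\qquad R=1+2\sqrt{2\ell},\qquad H=mn^2,\qquad\rho=\frac{\sigma}{eH\sqrt k}.$$
By the Gaussian tail bound, with probability at least $1-\varepsilon/2$ all noise values have absolute value at most $\sqrt{2\ell}$. Then $\|x-x'\|_\infty\le R$ for all documents $x,x'$.

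Let $q=\lceil2kR/\rho\rceil$, and let $G$ be the set of probability vectors whose coordinates are multiples of $1/q$. Every probability vector is within $\ell_1$-distance $\rho/(2R)$ of $G$, and $|G|\le(q+1)^k$. Put $h=\lceil\ln(2|G|/\varepsilon)\rceil=O(k\ell)$.

For $p\in G$, form a graph $\Gamma_p$ by joining two documents of the same query if $|\langle p,x-x'\rangle|\le\rho$. The scores under $p$ are independent Gaussians with standard deviation at least $\sigma/\sqrt k$.

Fix a forest of $h$ within-query pairs, and expose the scores outward from its roots. Each edge belongs to $\Gamma_p$ with conditional probability at most $\rho\sqrt k/\sigma$. There are at most $H^h$ such forests. The probability that some $\Gamma_p$ contains one is therefore at most
$$|G|\,(H\rho\sqrt k/\sigma)^h=|G|e^{-h}\le\varepsilon/2.$$

Assume from now on that both good events hold and that $0<\varphi_1<1$. The component sizes $c_1,c_2,\dots$ of $\Gamma_p$ satisfy $\sum_b(c_b-1)\le h-1$. So $\Gamma_p$ has at most $h(h-1)/2$ edges. Within $\ell_1$-distance $\rho/R$ of $p$, all other pairs keep their order. By Lemma 8, the normalized models in this ball produce at most $K=h^{2(k-1)}$ rankings of the training data.

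Let $p^t=w^t/\|w^t\|_1$, continuing the iteration without stopping. Lemma 7 gives
$$\|p^{t+1}-p^t\|_1\le\frac{2\alpha_{t+1}}{\|w^{t+1}\|_1}\le\frac{2e^2}{t+1}<\frac{15}t.$$
Put $t_0=\lceil30KR/\rho\rceil$. The points $p^{t_0},\dots,p^{t_0+K}$ are within distance $\rho/(2R)$ of $p^{t_0}$, and hence lie in one of the balls above. Two of these $K+1$ models have the same performance. Therefore
$$T<t_0+K=O\Big(\frac{H\sqrt{k\ell}}{\sigma}\,h^{2k-2}\Big),$$
which is at most $(H/\sigma)(C'k\ell)^{2k}$ for a suitable absolute constant $C'$. □
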